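# Compact Location for All Objectives at Once

Claude

*Autonomous unpublished manuscript*

**Abstract**

A compact location problem asks for $p$ sites of a network whose pairwise distances are small, as measured for instance by their maximum, their average or their mean square. We ask how well this can be done before the measure is known. A list of placements is *$\alpha$-universal* if it contains an $\alpha$-approximate placement for every symmetric norm of the pairwise distances.

For every fixed $\varepsilon>0$, we compute in polynomial time a $(2+\varepsilon)$-universal list in any metric. The constant 2 cannot be lowered unless P = NP. In metric classes of bounded scatter dimension, which include doubling metrics, the same procedure gives a $(1+\varepsilon)$-universal list. For edge-weighted networks with no $K_h$ minor, and in particular for planar networks, we compute such a list in time $f(\varepsilon,h)\,n^{O(1)}$. The algorithms are deterministic, place exactly $p$ facilities with $p$ part of the input, and allow distinguished nodes.

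We also prove that minimum variance placement is NP-hard on trees, and that minimum diameter placement is strongly NP-hard at bounded treewidth.

## 1 Introduction

Radhakrishnan, Krumke, Marathe, Rosenkrantz and Ravi [RK+93] studied how to choose $p$ mutually close nodes of a network, a task that arises when processors are allocated to a parallel job. Their objectives were the diameter (MDP), the average distance (MAP) and the variance, that is, the average squared distance (MVP). Under the triangle inequality they obtained the guarantees $2$, $2-2/p$ and $4-6/p$. On trees they solved MDP and MAP exactly.

All three guarantees come from one generic procedure, whose candidates consist of a node and its nearest neighbors. The objective plays no part in forming the candidates and is used only to choose among them. We ask how far this feature can be pushed. *Can a short list, built without knowing the objective, contain a near-optimal placement for every reasonable objective?*

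### 1.1 Universal lists

We allow as an objective any *symmetric norm* of the vector of pairwise distances, meaning a norm invariant under permutations and sign changes of the coordinates. MDP, MAP and MVP correspond to $\ell_\infty$, $\ell_1$ and the square of $\ell_2$. Other examples are the sum of the $\ell$ largest distances, and any positively weighted sum or maximum of such norms. A list of placements is **$\alpha$-universal** if, for every symmetric norm, some member costs at most $\alpha$ times the optimum.

A single placement cannot serve. Take two clusters far apart. The first has $p$ sites at mutual distance 1. The second has $p-1$ coincident sites and one more at distance $\sqrt p$. Every placement then loses a factor $\Omega(\sqrt p)$ for MDP or for MAP.

Throughout, $0<\varepsilon\le1$, and $f$ denotes a computable function that may differ between statements. All three algorithms allow *distinguished* sites, which must receive a facility.

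**Theorem 1.1** *In any metric on $n$ sites, a $(2+\varepsilon)$-universal list can be computed in time $n^{f(\varepsilon)}$.*

The constant 2 is optimal unless P = NP, because it is already optimal for MDP [RK+93].

### 1.2 Metrics of bounded scatter dimension

The *$\delta$-scatter dimension* of a metric [AB+23] is the greatest length of a sequence of pairs of points $(a_i,w_i)$ such that, for some $r>0$,
$$d(a_j,w_i)\le r\quad\text{for all } j<i,\qquad d(a_i,w_i)>(1+\delta)r\quad\text{for all } i.$$
It is bounded by a function of $\delta$ in metrics of bounded doubling dimension [AB+23] and in networks excluding a fixed minor [BP25].

**Theorem 1.2** *Let $\delta=\frac12\lceil72/\varepsilon\rceil^{-4}$. Given a metric on $n$ sites and an upper bound $L$ on its $\delta$-scatter dimension, a $(1+\varepsilon)$-universal list can be computed in time $n^{f(\varepsilon,L)}$.*

### 1.3 Networks with an excluded minor

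For these networks the exponent can be made an absolute constant.

**Theorem 1.3** *Given a connected $K_h$-minor-free graph on $n$ nodes with nonnegative edge lengths, and any subset of its nodes as sites, a $(1+\varepsilon)$-universal list for the shortest-path distance can be computed in time $f(\varepsilon,h)\,n^{O(1)}$.*

In particular, MDP, MAP and MVP have efficient polynomial time approximation schemes on planar networks. Assuming P $\ne$ NP, the approximation threshold for universal lists is thus determined on every minor-closed family: it is 2 for the family of all graphs and 1 for every other family.

### 1.4 Hardness results

The variance problem on trees is defined in [RK+93], but its complexity is not determined there. Part (a) below determines it. Parts (b) and (c) limit possible improvements to Theorems 1.3 and 1.2.

**Theorem 1.4** *The following hold even without distinguished sites.*

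*(a) MVP is NP-hard on trees in which every node is a site.*

*(b) MDP, with a given subset of the nodes as sites, is strongly NP-hard on graphs of treewidth at most 100. Hence it has no fully polynomial approximation scheme there unless P = NP.*

*(c) Unless FPT = W[1], no algorithm with running time $f(L)\,n^{O(1)}$ approximates MDP within a factor below 2 on the metrics whose $\delta$-scatter dimension is at most $L$ for all $\delta>0$.*

The algorithms rest on two lemmas. Lemma 4.2 shows that, in any metric and for all norms simultaneously, choices need to be made at only one distance scale. Lemma 4.4 shows that, when the scatter dimension is bounded, a bounded number of sites can certify an upper bound on the number of distant pairs with small *relative* error. An additive error of $\varepsilon p^2$ pairs would not do, since a norm may be governed by very few pairs.

The functions $f$ are very large, and we do not treat the node-weighted objectives of [RK+93].

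Section 2 fixes notation and Section 3 reviews earlier work. Section 4 proves Theorems 1.1 and 1.2, Section 5 proves Theorem 1.3, and Section 6 proves Theorem 1.4.

## 2 Preliminaries

**Instance:** A set $V$ of sites with rational, symmetric, nonnegative distances $d$ obeying the triangle inequality, a set $S\subseteq V$ of distinguished sites, and an integer $p\ge2$ with $|S|<p\le|V|$.

**Requirement:** An $\alpha$-universal list of placements, where a **placement** is a set $P$ with $S\subseteq P\subseteq V$ and $|P|=p$.

Our $p$ includes the distinguished sites. Running times omit a polynomial factor in the bit length of the distances.

Write $s_+=\max(s,0)$, and let $\mathrm{top}_\ell(w)$ be the sum of the $\ell$ largest entries of a nonnegative array $w$. This function is monotone and subadditive. Ky Fan's dominance theorem [Fa51] states that if $\mathrm{top}_\ell(u)\le\alpha\,\mathrm{top}_\ell(w)$ for all $\ell$, then the same inequality holds for every symmetric norm. We also use the following standard criterion.

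**Lemma 2.1** *Let $u,w$ be nonnegative arrays of equal size and let $\beta\ge1$. Either of the following conditions implies $\mathrm{top}_\ell(u)\le\beta\,\mathrm{top}_\ell(w)$ for all $\ell$:*

*(i) $\sum_i(u_i-t)_+\le\beta\sum_i(w_i-t)_+$ for all $t\ge0$;*

*(ii) $\#\{i:u_i>t\}\le\beta\,\#\{i:w_i>t\}$ for all $t\ge0$.*

**Proof:** Integrating (ii) gives (i). For (i), use $\mathrm{top}_\ell(w)=\min_{t\ge0}\big(\ell t+\sum_i(w_i-t)_+\big)$. $\square$

From now on $\|\cdot\|$ denotes $\mathrm{top}_\ell$ on $p\times p$ arrays, for an arbitrary $\ell\le p^2$. We write $\|P\|$ for its value on $(d(x,y))_{x,y\in P}$. *No construction below depends on $\ell$.* The array consists of each pairwise distance twice, together with zeros. By Ky Fan's theorem, it therefore suffices to find for each placement $P$ a listed placement $Q$ with $\|Q\|\le\alpha\|P\|$.

We fix the constants
$$\eta=1/\lceil72/\varepsilon\rceil,\qquad\Lambda=2/\eta^4 .$$

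## 3 Related Work

Versions of compact location with budget constraints are treated in [KM+97]. For points in the Euclidean plane, MDP and MVP are polynomial [AIKS91]. Bender et al. [BB+08] gave an approximation scheme for MAP under the rectilinear distance in fixed dimension. That setting is a special case of Theorem 1.2. We know of no published scheme for MAP or MVP on planar networks, and no published treatment of general norms for compact location. For the three classical objectives in general metrics, Theorem 1.1 does not improve on [RK+93]. Its content is the extension to all symmetric norms.

Controlling all symmetric norms through the sums $\mathrm{top}_\ell$ is an established method [GM06, CS19]. Lists that serve a family of objectives have been studied for other problems under the name *portfolios* [GMS23].

Abbasi et al. [AB+23] introduced scatter dimension in order to approximate norms of client-to-center distances. Their running time is exponential in the number of centers. Here the number of facilities is unbounded and the cost is on pairs of facilities. Bourneuf and Pilipczuk [BP25] bounded the scatter dimension of minor-free networks, and their partition theorem is the structural input to Section 5.

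When there are no distant pairs, Lemma 4.4 reduces to a known greedy argument. It appears in work on semi-ladders [FPST19] and on coresets for furthest neighbors [BP25, KL+26]. Its set version is the classical bounded kernel of an intersecting family [Ca64]. Nešetřil et al. [NOPZ20] find maximum cliques in fixed powers of sparse graphs by describing each maximal clique through boundedly many vertices. The diameter case of Theorem 1.2 is a metric analogue of that result. What we add is the relative-error statement for an arbitrary number of distant pairs.

Section 5 also adapts a coloring argument of Zhu [Zh09] and uses dynamic programming with geometrically rounded counters, as in Lampis [La14].

## 4 Approximation Results

### 4.1 Reduction to one scale

On trees, MDP and MAP have optimal placements that are *closed*, meaning that no node between two facilities is left unused [RK+93]. We prove an approximate counterpart that holds in every metric.

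**Definition 4.1** *A **frame** consists of a site $c$, a radius $M$ and a forced set $S^+$. Writing $\rho(v)=d(c,v)$, we require that $M=\rho(v)$ for some site $v$, and that $S^+$ is either $S$ or $S\cup\{v:\rho(v)<\eta M\}$. The **pool** is $U=\{v\notin S^+:\rho(v)\le M\}$. A placement **fits** the frame if it equals $S^+\cup F$ for some $F\subseteq U$.*

There are at most $2n^2$ frames.

**Lemma 4.2** *For every placement $P$ there are a frame and a placement $P'=S^+\cup F$ fitting it such that:*

*(a) $\|P'\|\le(1+18\eta)\|P\|$;*

*(b) $\big\|(\rho(x)+\rho(y))_{x,y\in P'}\big\|\le8\|P\|$;*

*(c) $M\|J\|\le4\|P\|/\eta^2$, where $J$ is the indicator array of the pairs in $P'\times P'$ with at least one member in $F$.*

**Proof:** *The center.* For $x\in P$, let $\mu(x)$ be the least radius of a closed ball about $x$ containing more than $p/2$ members of $P$. Choose $c\in P$ to minimize $\mu$. The balls about $x$ and $c$ share a point, so $\rho(x)\le\mu(x)+\mu(c)\le2\mu(x)$. At least $p/2$ members $y$ of $P$ satisfy $d(x,y)\ge\mu(x)\ge\rho(x)/2$. Define $R(x,y)=\rho(x)$ on $P\times P$. Lemma 2.1(ii), applied to $R/2$ with $\beta=2$, gives
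$$\|R\|\le4\|P\|. \tag{1}$$

Let $r\ge0$ be least such that at most $\eta p$ members of $P$ have $\rho>r$. Put $C=\{y\in P:\rho(y)\le r\}$. More than $\eta p$ members have $\rho\ge r$. Hence the all-ones array $\mathbf 1$ satisfies
$$r\|\mathbf1\|\le\|R\|/\eta\le4\|P\|/\eta. \tag{2}$$

*Moving facilities.* Starting from $P$, repeat the following step. Let $x$ be a non-distinguished facility farthest from $c$. If $\rho(x)>r/\eta$ and some unused site $v$ has $\rho(v)<\eta\rho(x)$, move the facility from $x$ to $v$. Otherwise stop. The process ends because the sum of the values $\rho$ decreases.

Let $P'$ be the result, and let $M$ be the maximum of $\rho$ on $P'\setminus S$. If $M\le r/\eta$, take $S^+=S$. Otherwise $P'$ contains every site with $\rho<\eta M$, and we add these sites to $S^+$. In both cases $P'$ fits the frame.

No facility has moved away from $c$, so (1) gives (b). If $M\le r/\eta$, then (2) gives (c). Otherwise every $x\in F$ has $\rho(x)\ge\eta M$, and (b) gives $M\|J\|\le8\|P\|/\eta$, which implies (c).

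*The cost of moving.* Let $\pi(x)$ be the final position of the facility that started at $x\in P$, and let $X\subseteq P$ index the facilities that moved. For $x\in X$ we have $r<\eta\rho(x)$ and $\rho(\pi(x))<\eta\rho(x)$. In particular $X\cap C=\emptyset$, so $|X|/|C|\le\eta/(1-\eta)\le2\eta$. Define a symmetric array on $P\times P$ by
$$u(x,y)=\begin{cases}d(x,y)&x,y\notin X,\\(\rho(y)-r)_+&x\in X,\ y\notin X,\\0&x,y\in X.\end{cases}$$
The triangle inequality through $c$ gives
$$d(\pi(x),\pi(y))\le u(x,y)+2\eta(\rho(x)+\rho(y)).$$
By (1), $\|P'\|\le\|u\|+16\eta\|P\|$.

Fix $t\ge0$, and suppose $m$ members $y\in P\setminus X$ satisfy $\rho(y)-r>t$. They produce $2m|X|$ entries of $u$ that exceed $t$ and involve $X$. Each such $y$ lies outside $C$ and is at distance more than $t$ from all of $C$. So the distance array of $P$ has at least $2m|C|$ entries exceeding $t$. Lemma 2.1(ii) yields $\|u\|\le(1+2\eta)\|P\|$, and (a) follows. $\square$

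If $M=0$, all placements fitting the frame have the same distances. Our algorithms output one of them, so we assume $M>0$ from now on. Define
$$W=\{v\in V:\rho(v)\le M/\eta\},\qquad S^\circ=S^+\cap W,\qquad\tau=\eta^3M .$$
Distances within the *window* $W$ are at most $\Lambda\tau$. For $F\subseteq U$, let
$$E(F)=\big(F\times(F\cup S^\circ)\big)\ \cup\ (S^\circ\times F).$$
This is a symmetric set of ordered pairs and a disjoint union of two rectangles.

Take $P$, the frame and $P'=S^+\cup F$ from Lemma 4.2. Let $Q=S^+\cup F'$ be another placement fitting the frame, and match $Q$ with $P'$ by any bijection that fixes $S^+$ pointwise. Let $Q^-$ be the array that equals $(d(x,y)-5\tau)_+$ on $E(F')$ and copies all its other entries from $P'$.

**Lemma 4.3** *We have $\|Q\|\le\|Q^-\|+36\eta\|P\|$. Moreover, $\|Q\|\le(1+\varepsilon)\|P\|$ provided that, for all $t\ge0$,*
$$\#\{(x,y)\in E(F'):d(x,y)>t+5\tau\}\le(1+\eta)^2\,\#\{(x,y)\in E(F):d(x,y)>t\}. \tag{3}$$

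**Proof:** Lowering the entries in $E(F')$ changes the norm by at most $5\tau\|J\|\le20\eta\|P\|$. The only other entries that change are those between $F'$ and a site $y\in S^+\setminus W$. They change by at most $2M<2\eta\rho(y)$. By Lemma 4.2(b), this accounts for at most $16\eta\|P\|$.

Under (3), Lemma 2.1(ii) gives $\|Q^-\|\le(1+\eta)^2\|P'\|$. Finally,
$$(1+\eta)^2(1+18\eta)+36\eta\le1+60\eta\le1+\varepsilon.\qquad\square$$

### 4.2 A generic procedure with several seeds

---

PROCEDURE *Multi-Seed*$(k)$

**For** each frame and each set $K\subseteq W$ of at most $k$ *seeds* **Do**

1. Partition $W$ into *cells* according to the vector $(\lceil d(v,z)/\tau\rceil)_{z\in K}$.
2. For $x,y\in W$, set $D(x,y)=\max\{\lceil d(x,w)/\tau\rceil: w\text{ is in the cell of }y\}$.
3. Put $x$ and $x'$ in the same *class* if they share a cell and $D(x,\cdot)=D(x',\cdot)$.
4. **For** each feasible way of prescribing how many pool sites are taken from each class, with total $p-|S^+|$, **Output** one placement $S^+\cup F'$ with these numbers.

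Figure 1: Construction of the list

---

The numbers of cells and classes are bounded in terms of $k$ and $\Lambda$, so the running time is $n^{f(\varepsilon,k)}$. The value $D(x,y)$ depends only on the classes of $x$ and $y$, and $d\le\tau D$.

Fix $P$, the frame and $F$ as in Lemma 4.2. For each $K$, the list contains a placement $Q=S^+\cup F'$ with a class-preserving bijection $x\mapsto x'$ from $F$ to $F'$. We put $x'=x$ for $x\in S^+$. It remains to show that a good set of seeds exists.

**Proof of Theorem 1.1:** Take $k=\Lambda+2$ and put $P^\circ=F\cup S^\circ$. For $z\in P^\circ$, define $\sigma(z)\in\mathbb R^{\Lambda+1}$ by
$$\sigma_j(z)=\#\{(x,y)\in E(F):\lceil d(x,z)/\tau\rceil=j\},\qquad 0\le j\le\Lambda.$$
By Carathéodory's theorem, the average of $\sigma$ over $P^\circ$ is a convex combination of its values on a set $K\subseteq P^\circ$ with $|K|\le k$. Let $Q$ be the placement listed for this $K$.

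Fix $t\ge0$. Let $\varphi(s)=(s-t)_+$, and let $g(x)$ be the average of $\varphi(d(x,z))$ over $z\in P^\circ$. For $(x,y)\in E(F)$ and $z\in K$,
$$d(x',y')-2\tau\le\tau\big(\lceil d(x,z)/\tau\rceil-1\big)+\tau\big(\lceil d(y,z)/\tau\rceil-1\big).$$
The function $\varphi$ is convex, nondecreasing and zero on $(-\infty,0]$, and $E(F)$ is symmetric. Hence, for every $z\in K$,
$$\sum_{(x,y)\in E(F)}\varphi\big(Q^-(x',y')/2\big)\le\sum_j\sigma_j(z)\,\varphi((j-1)\tau).$$
The right side is linear in $\sigma(z)$, so we may replace it by its average over all $z\in P^\circ$. This average is at most $\sum_{(x,y)\in E(F)}g(x)$.

For $x,y\in S^\circ$, the triangle inequality through $z\in P^\circ$ and convexity give $\varphi(d(x,y)/2)\le(g(x)+g(y))/2$. Adding the two estimates,
$$\sum_{x,y\in P^\circ}\varphi\big(Q^-(x',y')/2\big)\le\sum_{x,y\in P^\circ}g(x)=\sum_{x,z\in P^\circ}\varphi(d(x,z)).$$
The remaining entries of $Q^-$ equal those of $P'$. Lemma 2.1(i) therefore gives $\|Q^-\|\le2\|P'\|$. By Lemmas 4.2 and 4.3, $\|Q\|\le(2+72\eta)\|P\|\le(2+\varepsilon)\|P\|$. $\square$

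### 4.3 Certifying distances with relative error

Let a finite set $\Omega$ carry two symmetric relations, called *close* and *near*. A *semi-ladder* is a sequence of pairs $(a_i,w_i)$ in which $a_j$ is close to $w_i$ for all $j<i$, and no $a_i$ is near to its own $w_i$. For $T\subseteq\Omega$, define
$$\mathrm{span}(T)=\{x\in\Omega: x\text{ is near to every }w\in\Omega\text{ that is close to all of }T\}.$$
The span grows with $T$. A set $K$ **certifies** the pair $(x,y)$ if
$$x\in\mathrm{span}(\{a\in K:a\text{ is close to }y\}).$$

**Lemma 4.4** *Suppose that all semi-ladders have length at most $L$, where $L\ge1$ is an integer. For any finite multisets $X,Y$ of elements of $\Omega$, there is $K\subseteq X$ with $|K|\le2(L/\eta)^L$ such that*
$$\#\{(x,y)\in X\times Y\text{ not certified by }K\}\le(1+\eta)\,\#\{(x,y)\in X\times Y\text{ not close}\}.$$

**Proof:** Put $m=L/\eta$. We grow a random rooted tree whose non-root nodes are labeled by elements of $X$. For a node $s$, let $T_s$ be the set of labels on the path from the root to $s$, and let $X_s=X\setminus\mathrm{span}(T_s)$. If $X_s$ is empty, $s$ is a leaf. Otherwise $s$ receives $m$ children, with independent uniform labels from $X_s$.

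Let $a_1,a_2,\dots$ be the labels along a path from the root. Since $a_i\notin\mathrm{span}(\{a_1,\dots,a_{i-1}\})$, some $w_i$ is close to $a_1,\dots,a_{i-1}$ and not near to $a_i$. These pairs form a semi-ladder, so the tree has depth at most $L$. Let $K$ be the set of all labels. Then $|K|\le2m^L$.

Fix $y\in Y$, and let $N_y$ count the elements of $X$ that are not close to $y$. Walk down from the root, always moving to the first child whose label is close to $y$, and stop when there is none. If the walk stops at $s$, then all of $T_s$ is close to $y$. So $(x,y)$ is certified for every $x\in X\setminus X_s$. Call $x$ *lost* if it is close to $y$ but $(x,y)$ is not certified.

Condition on the labels inspected up to the moment the walk reaches a node $s$ with $X_s\neq\emptyset$. Let $\theta$ be the fraction of $X_s$ not close to $y$. The walk stops at $s$ with probability $\theta^m$, and in that event at most $(1-\theta)|X_s|$ elements are lost. The expected loss from stopping here is at most
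$$\theta^{m-1}(1-\theta)\cdot\theta|X_s|\le N_y/m,$$
because $m\theta^{m-1}(1-\theta)$ is a binomial probability and $\theta|X_s|\le N_y$.

Only depths $0,\dots,L-1$ contribute. The expected number of lost elements is therefore at most $LN_y/m=\eta N_y$. Sum over $y$, and fix an outcome whose total loss is at most its expectation. Every uncertified pair is either lost or not close, which proves the lemma. $\square$

**Proof of Theorem 1.2:** Take $k=4\Lambda(L/\eta)^L$. For $1\le j\le\Lambda$, call two sites of $W$ close if their distance is at most $j\tau$, and near if it is at most $(j+1)\tau$. Since $(j+1)/j\ge1+1/\Lambda=1+\delta$, semi-ladders have length at most $L$.

Apply Lemma 4.4 for each $j$ and each of the two rectangles of $E(F)$. Let $K$ be the union of the resulting sets, so $|K|\le k$. Let $Q=S^+\cup F'$ be the placement listed for $K$.

Suppose $(x,y)$ is certified at level $j$. Every $w$ in the cell of $y$ is close to the same seeds as $y$, and is therefore near to $x$. Thus $D(x,y)\le j+1$, which gives $d(x',y')\le(j+1)\tau$. It follows that
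$$\#\{E(F'):d>(j+1)\tau\}\le(1+\eta)\,\#\{E(F):d>j\tau\}.$$
For $j>\Lambda$ this holds trivially. Taking $j=\lfloor t/\tau\rfloor+1$ gives (3), and Lemma 4.3 completes the proof. $\square$

The next section needs a version of Lemma 4.4 for set systems.

**Corollary 4.5** *Let $X,Y$ be finite multisets of sets of size at most $s$. There is a set $K$, of size bounded by a function of $s$ and $\eta$, such that*
$$\#\{(A,B)\in X\times Y:A\cap B\cap K=\emptyset\}\le(1+\eta)\,\#\{(A,B)\in X\times Y:A\cap B=\emptyset\}.$$

**Proof:** Let $\Omega$ consist of all subsets of the ground set of size at most $s$, and let both relations mean "intersects". We use the skew Bollobás theorem [Fr82]: a sequence of pairs of sets of size at most $s$, with $A_i\cap B_i=\emptyset$ and $A_j\cap B_i\ne\emptyset$ for $j<i$, has length at most $\binom{2s}s$. So Lemma 4.4 applies. Let $K$ be the union of the sets it selects.

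The set $B\cap K$ meets every selected set that $B$ meets. Hence, if $(A,B)$ is certified, $A$ meets $B\cap K$. $\square$

## 5 Location Problems Restricted to Minor-Free Networks

Let $G$ be the graph of Theorem 1.3. Given an ordered partition of its nodes, a part $Z$ is *weakly $r$-reachable* from a part $X$ if some path of length at most $r$ joins $X$ to $Z$ and meets no part earlier than $Z$.

**Theorem 5.1** ([BP25, Theorem 1.7]) *Given an edge-weighted $K_h$-minor-free graph and $\tau>0$, one can compute in polynomial time an ordered partition of its nodes with the following properties. Each part induces a subgraph of diameter at most $\tau$. For every $r>\tau$, at most $\kappa(h,r/\tau)$ parts are weakly $r$-reachable from any one part, where $\kappa$ is an explicit function.*

Fix a frame and apply this theorem with its $\tau$. Edges of length zero may be contracted beforehand and restored afterwards.

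### 5.1 Distances through hubs

Choose a representative node $\bar z$ in each part $Z$. For $v\in W$, let $\mathcal H(v)$ be the set of parts weakly $\Lambda\tau$-reachable from the part containing $v$. We call them the *hubs* of $v$. There are at most $b=\kappa(h,\Lambda)$ of them. For $Z\in\mathcal H(v)$, put
$$a(v,Z)=\lceil d(v,\bar z)/\tau\rceil\in\{0,\dots,\Lambda+2\}.$$

For a set $\mathcal Y$ of parts and $u,v\in W$, let $D_{\mathcal Y}(u,v)$ be the minimum of $\Lambda$ and of all the sums $a(u,Z)+a(v,Z)$ with $Z\in\mathcal H(u)\cap\mathcal H(v)\cap\mathcal Y$. Write $D_*$ when $\mathcal Y$ contains all parts. Then
$$d\le\tau D_{\mathcal Y}\ \text{ for every }\mathcal Y,\qquad\tau D_*\le d+4\tau. \tag{4}$$
The first inequality follows from the triangle inequality and $d\le\Lambda\tau$. For the second, let $Z$ be the earliest part met by a shortest path from $u$ to $v$. It is a hub of both, and $d(u,\bar z)+d(\bar z,v)\le d(u,v)+2\tau$. Rounding adds at most $2\tau$.

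**Lemma 5.2** *There is $k=k(\varepsilon,h)$ such that, for every $F\subseteq U$, some set $\mathcal K$ of at most $k$ parts satisfies*
$$\#\{E(F):D_{\mathcal K}>j\}\le(1+\eta)\,\#\{E(F):D_*>j\}\qquad\text{for all integers }j\ge0.$$

**Proof:** Both sides vanish for $j\ge\Lambda$. For $j<\Lambda$, define
$$A(u)=\{(Z,a(u,Z)):Z\in\mathcal H(u)\},$$
$$B_j(v)=\{(Z,i):Z\in\mathcal H(v),\ i\in\mathbb Z,\ 0\le i\le j-a(v,Z)\}.$$
These sets have size at most $b\Lambda$. We have $D_{\mathcal Y}(u,v)\le j$ exactly when $A(u)\cap B_j(v)$ contains an element whose part lies in $\mathcal Y$. Apply Corollary 4.5 for each $j<\Lambda$ and each rectangle of $E(F)$, and let $\mathcal K$ collect the parts that occur in the resulting sets. $\square$

Enumerating $\mathcal K$ would take time $n^k$. Instead we construct boundedly many sets of parts, one of which contains $\mathcal K$. Let $\Gamma$ be the graph on the parts in which two distinct parts are adjacent if they are hubs of a common site.

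**Lemma 5.3** *In polynomial time, the parts can be colored with $f(\varepsilon,h)$ colors so that every path of $\Gamma$ on $2^k$ vertices has more than $k$ colors.*

**Proof:** Put $r=2^k(2\Lambda+3)\tau$. Color the parts greedily in order, so that each differs in color from all the other parts weakly $r$-reachable from it. This uses at most $\kappa(h,r/\tau)$ colors.

Suppose $Z$ and $Z'$ are hubs of $v$. We can join $\bar z$ to $\bar z'$ using the two witnessing paths and three connecting paths, inside $Z$, $Z'$ and the part of $v$. This walk has length at most $(2\Lambda+3)\tau$ and meets no part earlier than both $Z$ and $Z'$. Consequently, on a path of $\Gamma$ with at most $2^k$ vertices, the earliest part is weakly $r$-reachable from all the others. Its color occurs only once on the path.

Deleting this part from a path on $2^i$ vertices leaves a subpath on $2^{i-1}$ vertices. By induction on $i\le k$, a path on $2^i$ vertices has at least $i+1$ colors. $\square$

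### 5.2 The dynamic program

**Lemma 5.4** *Let $\mathcal Y$ be a union of at most $k$ color classes. In time $f(\varepsilon,h)\,n^{O(1)}$ one can compute a family of subsets of $U$ with the following property. For every $F\subseteq U$, some member $F'$ has $|F'|=|F|$ and*
$$\#\{E(F'):D_{\mathcal Y}=j\}\le(1+\eta)\,\#\{E(F):D_{\mathcal Y}=j\}\qquad(0\le j\le\Lambda).$$

**Proof:** *The tree.* Take a depth-first search forest of $\Gamma[\mathcal Y]$. It has fewer than $2^k$ levels, and every edge of $\Gamma[\mathcal Y]$ joins an ancestor to a descendant. Each set $\mathcal H(v)\cap\mathcal Y$ is a clique, so it lies on one root-to-leaf path. Add a common root. Attach each site $v\in U\cup S^\circ$ as a new leaf below the deepest member of $\mathcal H(v)\cap\mathcal Y$, or below the root if that set is empty.

The *type* of $v$ records whether $v\in S^\circ$, and one value for each level $i$ of the forest. This value is $a(v,Z)$ if $v$ has an ancestor $Z\in\mathcal H(v)$ on level $i$, and $\infty$ otherwise. There are at most $T=2(\Lambda+4)^{2^k}$ types.

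Common hubs in $\mathcal Y$ of two sites are common ancestors. So, for $u\ne v$, the value $D_{\mathcal Y}(u,v)$ is determined by the two types and the level of the lowest common ancestor. The value $D_{\mathcal Y}(v,v)$ is determined by the type of $v$.

Delete the nodes with no site below them. Replace each branching by a balanced binary tree whose internal nodes remember the original level, and suppress nodes with one child. The determination property is preserved, and the height is at most $\Delta=2^k\lceil\log_2n\rceil$.

*The tables.* Consider a tree node and a set $F$ of pool sites below it. Its *site counts* are the numbers of sites of each type in $F\cup S^\circ$ below the node. Its *pair counts* are, for $0\le j\le\Lambda$, the numbers of pairs of $E(F)$ with both members below the node and $D_{\mathcal Y}=j$.

When sets from the two children are united, site counts add. Each pair count is the sum of the two corresponding pair counts and a bilinear form in the two vectors of site counts. The coefficients of this form are nonnegative and depend only on the node and on $j$.

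Put $\gamma=\eta/(4\Delta)$. Call two sets *similar* if they have exactly the same size and each count is either zero in both or lies in the same interval $[(1+\gamma)^i,(1+\gamma)^{i+1})$ in both. At a leaf, keep all possible sets; there are at most two. At an internal node, form all unions of one kept set from each child, and keep one union from each similarity class.

We claim that, at a node of height $s$, every $F$ is matched by a kept set of equal size whose site counts are at most $(1+\gamma)^s$ times those of $F$, and whose pair counts are at most $(1+\gamma)^{2s}$ times those of $F$. This is clear at the leaves. At an internal node, unite the matches for the two portions of $F$. By the combination rule, the two factors are at most $(1+\gamma)^{s-1}$ and $(1+\gamma)^{2s-2}$. Passing to a similar set costs one more factor $1+\gamma$, which proves the claim. At the root, $(1+\gamma)^{2\Delta}\le e^{\eta/2}\le1+\eta$.

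Every count is at most $n^2$, so a table has at most $(n+1)\,(O(\gamma^{-1}\log n))^{T+\Lambda+1}$ entries. Since $(\ln n)^q\le q!\,n$ for every integer $q\ge0$, this is at most $f(\varepsilon,h)\,n^2$. The time bound follows. $\square$

**Proof of Theorem 1.3:** For each frame and each union $\mathcal Y$ of at most $k$ color classes, compute the family of Lemma 5.4. Output $S^+\cup F'$ for each member $F'$ of size $p-|S^+|$. The total time is $f(\varepsilon,h)\,n^{O(1)}$.

Given $P$, take the frame and $F$ from Lemma 4.2, and $\mathcal K$ from Lemma 5.2. Some $\mathcal Y$ contains $\mathcal K$, so that $D_{\mathcal Y}\le D_{\mathcal K}$. Let $F'$ be the match for $F$ in the family of $\mathcal Y$. For $t\ge0$, put $j=\lceil t/\tau\rceil+4$. Using (4) in the first and last steps,
$$\begin{aligned}\#\{E(F'):d>t+5\tau\}&\le\#\{E(F'):D_{\mathcal Y}>j\}\\&\le(1+\eta)\,\#\{E(F):D_{\mathcal Y}>j\}\\&\le(1+\eta)^2\,\#\{E(F):D_*>j\}\\&\le(1+\eta)^2\,\#\{E(F):d>t\}.\end{aligned}$$
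This is (3), so $\|S^+\cup F'\|\le(1+\varepsilon)\|P\|$ by Lemma 4.3. $\square$

## 6 Hardness Results

### 6.1 Variance on trees

**Proof of Theorem 1.4(a):** Let $a_1,\dots,a_N$ be positive integers with sum $A$, and let $2\le k\le N$ and $1\le B\le A$ be integers. It is NP-complete to decide whether exactly $k$ of the $a_i$ sum to $B$ [GJ79]. Put
$$p=2k+1,\qquad R=81p^4A,\qquad T=2kR+B,\qquad s_i=2R+a_i,$$
$$e_i=(p/2-2)s_i^2+2Ts_i,\qquad e=\max_ie_i .$$
By binary search, find rationals $g_i\ge0$ of polynomial bit length with
$$e-\tfrac1{2k}\le e_i+\tfrac p2g_i^2\le e.$$
The tree has a center and $N$ legs. Leg $i$ has two nodes, at distances $(s_i-g_i)/2$ and $(s_i+g_i)/2$ from the center. We measure cost by SSQ, the sum of the squared distances over unordered pairs.

We have $e-e_i\le\frac p2\cdot6RA+2pRA=5pRA$, so $g_i^2\le10RA$. The distance from the center to any other node therefore differs from $R$ by at most $3\sqrt{RA}=R/(3p^2)$. Moving all these nodes to distance exactly $R$ changes each squared distance by at most $3R^2/p^2$. It thus changes the SSQ of any placement by less than $3R^2/2$.

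In this idealized tree, consider a placement containing $q\le k$ complete legs. Its cost is $R^2\big(2k+4\binom{2k}2-4q\big)$ if it contains the center, and $6kR^2$ more if it does not. So the center together with $k$ complete legs beats every other kind of placement by at least $4R^2$. Hence every optimum in the actual tree has this form.

Let $I$ index the $k$ chosen legs. Two nodes at distances $r,r'$ from the center are at distance $r+r'$, unless they share a leg $i$. In that case their squared distance is $(r+r')^2-(s_i^2-g_i^2)$. Summing over pairs gives
$$\begin{aligned}\mathrm{SSQ}&=\sum_{i\in I}\Big[\big(\tfrac p2-2\big)s_i^2+\tfrac p2g_i^2\Big]+\Big(\sum_{i\in I}s_i\Big)^2\\&=\sum_{i\in I}\Big[e_i+\tfrac p2g_i^2\Big]-T^2+\Big(\sum_{i\in I}a_i-B\Big)^2 .\end{aligned}$$
The first sum in the last line lies in $[ke-\frac12,ke]$, and the final square is an integer. The optimum is therefore at most $ke-T^2$ if and only if some $k$ of the $a_i$ sum to $B$. $\square$

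### 6.2 Diameter at bounded treewidth

**Proof of Theorem 1.4(b):** We reduce from Independent Set in a graph with $N$ vertices and maximum degree 3 [GJ79]. Color the graph greedily with 10 colors so that vertices within distance two have different colors. The edges between two color classes $i,j$ then form a matching. Hence we can give the vertices of these two classes numbers $u_{\{i,j\}}(x)\in\{1,\dots,N\}$ so that vertices in opposite classes receive equal numbers exactly when they are adjacent.

The sites are the original vertices. Add 100 nodes $z_{ij}$, for $1\le i,j\le10$. Join each site $x$ of color $i$:

- to $z_{ii}$, with length $2N$;
- for each $j\ne i$, to $z_{ij}$ with length $3N+u_{\{i,j\}}(x)$, and to $z_{ji}$ with length $3N-u_{\{i,j\}}(x)$.

There are no other edges, and isolated new nodes are discarded. The new nodes form a vertex cover, so the treewidth is at most 100.

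Sites of the same color are within distance $4N$. For sites $x,y$ of colors $i\ne j$, the best two-edge path has length $6N-|u_{\{i,j\}}(x)-u_{\{i,j\}}(y)|$. Every other path between them has at least four edges and length at least $8N$. Thus adjacent vertices are at distance $6N$, and all other pairs are at distance at most $6N-1$.

An independent set of size $p$ exists exactly when the optimal diameter is at most $6N-1$. All lengths are polynomially bounded integers. $\square$

### 6.3 Dependence on the scatter dimension

**Proof of Theorem 1.4(c):** Finding a $k$-clique in a graph with a given proper $k$-coloring is W[1]-hard with parameter $k$ [FHRV09]. Assume $k\ge3$, let the sites be the edges, and put $p=\binom k2$. Two edges *agree* if they have the same endpoint in every color that they share. Distinct edges are at distance 1 if they agree and at distance 2 otherwise.

A placement of diameter 1 has one edge for each pair of colors and uses one vertex of each color. So the optimum is 1 if a $k$-clique exists and 2 otherwise.

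It remains to bound the scatter dimension. Consider a sequence $(a_i,w_i)$ as in Section 1.2. Necessarily $r<2$. If its length exceeds $2p^2$, there are three indices, renumbered $1,2,3$ in order, for which the $a_i$ have the same pair of colors and the $w_i$ have the same pair of colors.

Among these edges, $d(a,w)\le r$ means that $a$ and $w$ have equal *keys*. The key is the edge itself if $r<1$, and its endpoints in the shared colors if $1\le r<2$. The keys of $w_2,a_1,w_3,a_2$ are then all equal, contradicting $d(a_2,w_2)>r$. So $L=2p^2$ bounds the $\delta$-scatter dimension for every $\delta>0$. $\square$
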